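# Characterizing and Counting Peak Infection Times for a Networked SIR Epidemic with Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the networked SIR model with opinion dynamics of She, Leung, Sundaram, and Paré on a strongly connected transmission graph without self-loops. Their main theorem states that the effective reproduction number falls through one at every peak infection time. We show that this fails for some initial states whenever an outbreak is possible and opinions affect at least one rate. If no opinion is initially decreasing, the statement holds together with its converse, and there is at most one peak. For arbitrary initial opinions, we fix the network, bound the initial susceptible proportions away from zero, and multiply the epidemic rates by $\kappa$. All but a bounded number of infection waves of a given relative height then contain a downward crossing of the reproduction number. The number of these waves is $O(\sqrt\kappa)$ as $\kappa\to\infty$. The bound has an explicit leading term, whose constant is optimal on every network where the original statement fails.

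## I. Introduction

During an epidemic, public concern changes how fast a disease spreads, and the spread in turn changes public concern. Decision-makers commonly follow this process through the effective reproduction number. It is therefore important to know whether that number identifies the peaks of infection, and how many peaks can occur.

For the networked SIR model with constant rates, Mei et al. [2] relate threshold conditions to an average of the infected proportions weighted by a Perron vector. Caiza et al. [3] obtain a unique peak of such an average in a multilayer model whose reproduction number is decreasing. Alutto et al. prove unimodality of an aggregate infection curve for rank-one networks, with constant rates [4] and with instantaneous behavioral feedback satisfying monotonicity and concavity conditions [5]. Oscillations caused by social response appear in scalar models such as [6].

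She et al. [1] couple the networked SIR model with dynamic opinions, so that the effective reproduction number $R_o(t)$ need not be monotone. Their Theorem 1 states that $R_o$ crosses one from above at each peak infection time. Their Theorem 2 states exponential convergence to an equilibrium. They do not bound the number of peaks.

Our contributions, under Assumption 1 below, are as follows. We determine exactly for which rates, and for which initial opinions, the peak statement of [1] is guaranteed to hold. In those cases we add its converse, uniqueness of the peak, and global unimodality (Theorems 2 and 3, Corollary 2). Our main result is a replacement valid for all rates and initial opinions, together with a sharp bound on the number of waves of a given relative height (Theorems 4 and 5). No rank or symmetry condition is needed, although the constants depend on the network and on a lower bound for the initial susceptible proportions. We also identify the exact rate of extinction (Theorem 1).

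Two of our tools have close precedents. Slowly varying cooperative linear systems are known to follow their Perron eigenvalue [7], and we prove a version with an error bound uniform over infinite time. The reduction of an SIR model to a perturbed conservative oscillator is classical for models with births [8]. Here, fading concern takes the place of births.

The paper is organized as follows. Section II presents the model and the problems. Section III contains the results and their proofs. Section IV gives examples, and Section V concludes.

### Notation

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the maximum norm, and $c_+=\max\{c,0\}$. Inequalities between vectors or matrices are entrywise, and $\gg$ means strict inequality in every entry. The spectral radius is $\rho(\cdot)$. A matrix is Metzler if its off-diagonal entries are nonnegative.

## II. Modeling and Problem Formulation

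In this section we recall the model of [1] and state the questions to be answered.

Community $i\in\{1,\dots,n\}$ has susceptible proportion $s_i$, infected proportion $x_i$, and opinion $o_i\in[0,1]$ on the severity of the epidemic. If the transmission graph $\mathcal G$ has an edge from $j$ to $i$, then $[B]_{ij}=\beta_{ij}$ and $[B_{\min}]_{ij}=\beta_{\min}$. Otherwise both entries vanish. Let $G=\operatorname{diag}(\gamma_i)$, $\tilde S=\operatorname{diag}(s)$, $\tilde O=\operatorname{diag}(o)$, and
$$\hat B=B-B_{\min},\qquad \hat G=G-\gamma_{\min}I,$$
$$B(o)=B-\tilde O\hat B,\qquad G(o)=\gamma_{\min}I+\tilde O\hat G,\qquad M=\tilde SB(o)-G(o).$$
Let $\bar L$ be the Laplacian of an opinion graph with nonnegative weights, and put $A=\bar L+I$. The dynamics are
$$\dot s=-\kappa\tilde SB(o)x,\qquad \dot x=\kappa Mx,\qquad \dot o=v:=\mathbf 1-s-Ao. \tag{1}$$
The factor $\kappa>0$ can be absorbed into the rates, so (1) is exactly the model of [1]. We display it to record the speed of the epidemic relative to the opinions.

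**Assumption 1.** The graph $\mathcal G$ is strongly connected, has $n\ge2$ nodes, and, as in [1], has no self-loops. The rates satisfy $\beta_{ij}\ge\beta_{\min}>0$ on edges and $\gamma_i\ge\gamma_{\min}>0$. The initial state is *admissible*: $s(0)\gg0$, $x(0)\ge0$, $x(0)\ne0$, $s(0)+x(0)\le\mathbf 1$, and $o(0)\in[0,1]^n$.

Assumption 1 holds throughout. We call the model *active* if $\rho(B)>\gamma_{\min}$ and $(\hat B,\hat G)\ne(0,0)$, meaning that an outbreak is possible and opinions affect some rate. We set
$$\nu=\max_i\,(-\dot o_i(0))_+ .$$
We also fix weights $m\gg0$ with $\mathbf 1^\top m=1$ and write $y=m^\top x$. With population shares as weights, $y$ is the overall prevalence.

The letter $C$ denotes positive constants that depend only on the graphs, the unscaled rates, and positive lower bounds for the entries of $s(0)$ and $m$. In particular, **$C$ does not depend on $\kappa$**.

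We will:

1. relate the growth and extinction of $y$ to the effective reproduction number;
2. determine when peak infection times are downward crossings of that number;
3. find how many waves can occur.

## III. Main Results

We first obtain estimates that are uniform in $\kappa$. We then use them to characterize the peaks and to count them.

### A. Equilibrium

Solutions satisfy $s,x,o\in[0,1]^n$ for all $t\ge0$ [1, Lemma 1].

**Lemma 1.** *The following hold.*

1. *$x(t)\gg0$ for $t>0$, and $\kappa\int_0^\infty x_i\,dt\le1/\gamma_{\min}$. Each $s_i$ is strictly decreasing, with $s_i\ge1/C$.*
2. *$\dot o(t)\ge-\nu e^{-t}\mathbf 1$.*
3. *$\int_0^\infty(\|\dot s\|+\|\dot o\|)\,dt\le C$. Hence $(s,o)$ converges to a point $(s_e,A^{-1}(\mathbf 1-s_e))$.*

*Proof.* Integrating $\frac{d}{dt}(s_i+x_i)\le-\kappa\gamma_{\min}x_i$ gives the bound on $\int x_i$. It follows that
$$s_i(t)\ge s_i(0)\exp\Big(-\sum_j[B]_{ij}/\gamma_{\min}\Big).$$
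Thus $M_-\le M(t)\le B$, where $M_-=B_{\min}/C-G$ is an irreducible Metzler matrix. By comparison, $x(t)\ge e^{\kappa tM_-}x(0)\gg0$ for $t>0$, and so $\dot s\ll0$.

Differentiating the opinion equation gives $\dot v=-\dot s-Av$. Therefore
$$v(t)=e^{-At}v(0)+\int_0^te^{-A(t-\tau)}(-\dot s(\tau))\,d\tau. \tag{2}$$
The matrix $e^{-At}$ is nonnegative with row sums $e^{-t}$. Statements 2 and 3 follow from (2), since $-\dot s\ge0$ and $\int_0^\infty\|\dot s\|\,dt\le n$. ∎

### B. Effective Reproduction Number

By the Perron–Frobenius theorem, the spectral abscissa $\sigma$ of $M$ is a simple eigenvalue. It has left and right eigenvectors $p,q\gg0$, which we normalize by $\mathbf 1^\top p=\mathbf 1^\top q=1$. These quantities are real analytic functions of $(s,o)\in(0,1]^n\times[0,1]^n$. By Lemma 1, any fixed smooth function on this set has total variation at most $C$ along a trajectory.

**Definition 1** ([1]). The *effective reproduction number* is $R_o=\rho(G(o)^{-1}\tilde SB(o))$.

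The numbers $R_o-1$ and $\sigma$ have the same sign [1, Lemma 6]. A time $t>0$ with $R_o(t)=1$ is a *threshold time*. It is a *downward crossing* if $R_o>1$ just before it and $R_o<1$ just after it, and an *upward crossing* in the reverse case.

**Lemma 2** (Birkhoff [9]). *For $u,u'\gg0$, let $d_H(u,u')=\log\max_{i,j}\frac{u_iu'_j}{u_ju'_i}$. If all entries of a matrix $P$ lie in $[1/K,K]$, then $d_H(Pu,Pu')\le\tanh(\log K)\,d_H(u,u')$.*

The next lemma shows that the distribution of infection, $\xi=x/\mathbf 1^\top x$, follows $q$.

**Lemma 3.** *For some $\lambda\ge1/C$,*
$$\|\xi(t)-q(t)\|\le Ce^{-\lambda\kappa t}\|\xi(0)-q(0)\|+C\int_0^te^{-\lambda\kappa(t-\tau)}\|\dot q(\tau)\|\,d\tau. \tag{3}$$
*Consequently, $\kappa\int_0^\infty\|\xi-q\|\,dt\le C$ and $\xi(t)-q(t)\to0$.*

*Proof.* Regard $M(t)$ as given. Let $\Psi_{t,\tau}$ be the flow, from time $\tau$ to time $t$, of
$$\dot\xi=\kappa\big(M\xi-(\mathbf 1^\top M\xi)\xi\big)$$
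on the probability simplex. If $t-\tau\le2/\kappa$, this map is $C$-Lipschitz by Grönwall's inequality.

Since $M_-\le M\le B$, the transition matrix of $\dot x=\kappa Mx$ over any interval of length between $1/\kappa$ and $2/\kappa$ has entries in $[1/C,C]$. The corresponding map $\Psi$ sends the simplex into a fixed compact subset of its relative interior. On that subset, $d_H$ is bi-Lipschitz equivalent to the norm.

Divide a longer interval into a first piece of length in $[1/\kappa,2/\kappa]$ and further pieces of length $1/\kappa$. Applying Lemma 2 to the further pieces shows that $\Psi_{t,\tau}$ has Lipschitz constant at most $Ce^{-\lambda\kappa(t-\tau)}$.

The vector field at time $\tau$ vanishes at $q(\tau)$, so
$$\frac{d}{d\tau}\Psi_{t,\tau}(q(\tau))=D\Psi_{t,\tau}(q(\tau))\,\dot q(\tau).$$
Integrating over $[0,t]$ and using $\xi(t)=\Psi_{t,0}(\xi(0))$ gives (3). The consequences follow from $\int_0^\infty\|\dot q\|\,dt\le C$. ∎

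We now define the following smooth functions of $(s,o)$:
$$w^\top=-\frac{p^\top\operatorname{diag}(v)(\tilde S\hat B+\hat G)}{p^\top q},\qquad Q=\frac{B(o)^\top\operatorname{diag}(p_is_i)B(o)}{p^\top q},$$
$$a=w^\top q,\qquad b=q^\top Qq.$$
Every row and column of $B(o)$ has a positive entry, so $Qq\gg0$ and $b>0$. Set $Y=\kappa x^\top Qq>0$. The next result shows that $a$ is the rate at which changing opinions raise $\sigma$, and $Y$ is the rate at which new infections lower it.

**Proposition 1.** *Along every trajectory,*
$$\dot\sigma=a-Y,\qquad a(t)\le C\nu e^{-t}. \tag{4}$$
*Moreover, the measure*
$$\mu(J)=\int_J\Big(\Big|\frac{\dot y}{y}-\kappa\sigma\Big|+\Big|\frac{\dot Y}{Y}-\kappa\sigma\Big|+|\dot a|\Big)dt$$
*satisfies $\mu([0,\infty))\le C$.*

*Proof.* We have $\dot M=\operatorname{diag}(\dot s)B(o)-\operatorname{diag}(v)(\tilde S\hat B+\hat G)$. Hence
$$p^\top\dot M=(p^\top q)\,(w^\top-\kappa x^\top Q). \tag{5}$$
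The formula $\dot\sigma=p^\top\dot Mq/p^\top q$ gives the identity in (4), and statement 2 of Lemma 1 gives the inequality.

For any differentiable vector $c(t)\gg0$, the relation $(M-\sigma I)q=0$ yields
$$\frac{d}{dt}\log(c^\top x)-\kappa\sigma=\frac{\kappa c^\top(M-\sigma I)(\xi-q)+\dot c^\top\xi}{c^\top\xi}.$$
Apply this with $c=m$ and with $c=Qq$. The integrand of $\mu$ is then at most $C(\kappa\|\xi-q\|+\|\dot s\|+\|\dot o\|)$. Lemmas 1 and 3 complete the proof. ∎

**Theorem 1.** *Every trajectory converges exponentially fast to an equilibrium $(s_e,0,A^{-1}(\mathbf 1-s_e))$ at which $R_o<1$. If $\sigma_e$ and $q_e$ are the values of $\sigma$ and $q$ there, then*
$$e^{-\kappa\sigma_et}x(t)\to c\,q_e\quad\text{for some }c>0.$$
*Each trajectory has finitely many threshold times.*

*Proof.* By (4), $\sigma(t)\ge\sigma_e-Ce^{-t}$. If $\sigma_e\ge0$, Proposition 1 would bound $\log y$ from below, contradicting $\int_0^\infty y\,dt<\infty$. Hence $\sigma_e<0$, and $y$ decays exponentially by Proposition 1.

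By (1) and (2), $\dot s$ and $\dot o$ also decay exponentially. Thus $s$, $o$, and $\sigma$ converge exponentially. The function $\log y-\kappa\sigma_et$ therefore has an integrable derivative and converges. Lemma 3 gives $\xi\to q_e$, which proves the limit.

Finally, $\sigma(t)$ is real analytic on $[0,\infty)$ and eventually negative, so it has finitely many zeros. ∎

Theorem 1 sharpens [1, Theorem 2] by excluding a critical limit and giving the exact decay of the infection. Unlike the argument there, it does not require the reproduction number evaluated at $o=0$ to fall below one.

### C. Peak Infection Time

**Definition 2** ([1]). A time $t_p>0$ is a *peak infection time* if $t\mapsto p(t_p)^\top x(t)$ is increasing just before $t_p$ and decreasing just after $t_p$.

**Lemma 4.** *Every peak infection time is a threshold time. Let*
$$F=w^\top x-\kappa x^\top Qx.$$
*A threshold time is a peak infection time if $F<0$ there, and is not one if $F>0$.*

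*Proof.* The derivative of $p(t_*)^\top x(t)$ at $t_*$ is $\kappa\sigma p^\top x$. If $\sigma(t_*)=0$, then $p^\top M=0$. By (5), the second derivative is then $\kappa p^\top\dot Mx=\kappa(p^\top q)F$. ∎

We first treat opinions that are not initially decreasing, which includes $o(0)=0$. Once $M(t)$ is known to be monotone, the argument is of the kind used in [2], [3].

**Theorem 2.** *Suppose that $\dot o(0)\ge0$, or that $\hat B=\hat G=0$. Then $R_o$ is strictly decreasing, and $t_p>0$ is a peak infection time if and only if $R_o(t_p)=1$. There is exactly one such time if $R_o(0)>1$, and none otherwise. When it exists, $p(t_p)^\top x(t)$ is strictly increasing on $[0,t_p]$ and strictly decreasing on $[t_p,\infty)$.*

*Proof.* By Lemma 1, either $o$ is nondecreasing or the rates do not depend on it. Since every $s_i$ strictly decreases, the entries of $M$ and of $G(o)^{-1}\tilde SB(o)$ are nonincreasing, and those on edges strictly decrease. Thus $R_o$ strictly decreases. Its limit is below one by Theorem 1.

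If $R_o(t_p)=1$, then
$$\frac{d}{dt}\,p(t_p)^\top x(t)=\kappa\,p(t_p)^\top\big(M(t)-M(t_p)\big)x(t).$$
This is positive on $(0,t_p)$ and negative on $(t_p,\infty)$. Lemma 4 excludes any other peak. ∎

To study decreasing opinions, call $(s,o)\in(0,1)^n\times[0,1]^n$ a *rebound state* if $\sigma=0$ and $a>0$. At such a state, put
$$x^*=\frac{a}{\kappa b}\,q.$$

**Lemma 5.** *The following hold for every $\kappa>0$.*

1. *An active model has a rebound state with $o\in(0,1)^n$ and $x^*\ll\mathbf 1-s$.*
2. *For any rebound state with $x^*\ll\mathbf 1-s$, there is $x$ with $0\ll x\ll\mathbf 1-s$ and the following property. Every sufficiently small admissible perturbation of the initial state $(s,x,o)$ and of the rates that makes $\sigma(0)<0$ produces a peak infection time that is an upward crossing.*

*Proof.* 1) For $\omega\in[0,1]$, let $\alpha(\omega)=1/\rho(G(\omega\mathbf 1)^{-1}B(\omega\mathbf 1))$. This function is positive, continuous, and nondecreasing, with $\alpha(0)<1$. Hence $\alpha(\omega)+\omega-1$ is strictly increasing and vanishes at some $\omega_0\in(0,1)$, where $\alpha(\omega_0)<1$.

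Take $s=\alpha(\omega)\mathbf 1$ and $o=\omega\mathbf 1$, with $\omega$ slightly above $\omega_0$. Then $\sigma=0$ and $v=-(\alpha(\omega)+\omega-1)\mathbf 1\ll0$. Since $(\hat B,\hat G)\neq(0,0)$, we have $a>0$. Moreover, $x^*\to0$ as $\omega\downarrow\omega_0$.

2) The matrix $B(o)$ has zero trace and positive spectral radius, so its rank is at least two. The positive semidefinite matrix $Q$ has the same rank. Therefore some vector $d$ satisfies $d^\top Qq=0$ and $d^\top Qd>0$.

View $F$ and $\dot\sigma=a-\kappa x^\top Qq$ as functions of $x$. Both vanish at $x^*$. For small $\delta>0$, $\dot\sigma$ also vanishes at $x^*\pm\delta d$, while
$$F(x^*+\delta d)+F(x^*-\delta d)=-2\kappa\delta^2d^\top Qd<0.$$
Choose one of these two points at which $F<0$, and multiply it by a number slightly less than one. The resulting $x$ satisfies $F<0<\dot\sigma$.

By continuous dependence, there is $t_1>0$ such that all nearby initial states and rates give $F<0<\dot\sigma$ on $[0,t_1]$ and $\sigma(t_1)>0$. If $\sigma(0)<0$, there is an upward crossing in $(0,t_1)$. It is a peak infection time by Lemma 4. ∎

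**Theorem 3.** *Fix the graphs, the rates, and $\kappa$. Every peak infection time of every admissible trajectory is a downward crossing if and only if the model is not active. In an active model, a nonempty open set of admissible initial states leads to a peak infection time that is an upward crossing.*

*Proof.* If $\hat B=\hat G=0$, apply Theorem 2. If $\rho(B)\le\gamma_{\min}$, then $R_o(t)\le\|s(t)\|<1$ for $t>0$, so there is no peak.

If the model is active, apply Lemma 5. The nearby initial states with $\sigma(0)<0$ form an open set. It is nonempty because lowering $s(0)$ lowers $\sigma(0)$. ∎

**Remark 1.** Thus [1, Theorem 1] needs an additional hypothesis, although its conclusion $R_o(t_p)=1$ is correct. Its proof replaces $p(t_p)$ by $p(t)$, which introduces an error of the same order as the quantity whose sign is sought.

### D. Number of Waves

We now recover the link between peaks and downward crossings for all rates and initial opinions. To do so, we consider peaks of a prescribed relative height.

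**Definition 3.** For $\epsilon>0$, an *$\epsilon$-wave* is a triple $t^-<t^0<t^+$ with
$$y(t^0)\ge e^\epsilon\max\{y(t^-),y(t^+)\}.$$
Waves are *disjoint* if their intervals $(t^-,t^+)$ are disjoint. We write $W_\epsilon(J)$ for the largest number of disjoint $\epsilon$-waves in an interval $J\subseteq[0,\infty)$.

**Theorem 4.** *For every admissible trajectory and all $\kappa,\epsilon>0$, the following hold.*

1. *In any family of disjoint $\epsilon$-waves, all but at most $C/\epsilon$ contain a downward crossing.*
2. *$W_\epsilon([0,\infty))\le1+C/\epsilon+C\sqrt{\kappa\nu/\epsilon}$.*
3. *For every $\theta>0$ and every interval $J$,*
$$W_\epsilon(J)\le\sqrt\kappa\left(\frac1{2\pi}\int_J\sqrt{a_+(t)}\,dt+\theta\right)+C_{\epsilon,\theta}. \tag{6}$$

*Here $C_{\epsilon,\theta}$ depends only on $\epsilon$, $\theta$, and the data that determine $C$.*

By (4), the integral in (6) is at most $C\sqrt\nu$. The proof of Theorem 4 uses three lemmas.

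Call an $\epsilon$-wave *regular* if $\mu([t^-,t^+])\le\epsilon/2$. By Proposition 1, a disjoint family contains at most $C/\epsilon$ irregular waves. A regular wave satisfies
$$\kappa\int_{t^-}^{t^0}\sigma\,dt\ge\frac\epsilon2,\qquad \kappa\int_{t^0}^{t^+}\sigma\,dt\le-\frac\epsilon2. \tag{7}$$

**Lemma 6.** *An interval $J$ contains at most $1+C\sqrt{\kappa\nu/\epsilon}\int_Je^{-t/2}dt$ disjoint regular waves.*

*Proof.* Order $N$ such waves in time. For $k<N$, use (7) to choose $t'_k\in(t^-_{k+1},t^0_{k+1})$ with $\sigma(t'_k)>0$. By (4), we have $-\sigma(t)\le C\nu\int_t^{t'_k}e^{-u}du$ for $t\le t'_k$. Since $e^{-u}\le e^{-t/2}e^{-u/2}$ for $u\ge t$, the second inequality in (7) gives
$$\frac\epsilon2\le C\kappa\nu\int_{t^0_k}^{t'_k}\!\int_t^{t'_k}e^{-u}\,du\,dt\le\frac{C\kappa\nu}2\left(\int_{t^0_k}^{t'_k}e^{-t/2}dt\right)^2.$$
Take square roots and sum over the $N-1$ disjoint intervals $[t^0_k,t'_k]\subseteq J$. ∎

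The next bound is a known consequence of period monotonicity for this oscillator (see [10]). We include a direct proof.

**Lemma 7.** *Let $a_0>0$. Every nonconstant solution of $\eta''=a_0(1-e^\eta)$ is periodic, and its successive local maxima are at least $2\pi/\sqrt{a_0}$ apart.*

*Proof.* Rescale time so that $a_0=1$. The energy $H=\eta'^2/2+V(\eta)$ is conserved, where $V(\eta)=e^\eta-1-\eta$ is strictly convex and coercive. Thus the solution is periodic, with one maximum per period.

For $u>0$, let the two roots of $V=u$ be $\eta_-$ and $\eta_-+2r$. Then $e^{\eta_-}=2r/(e^{2r}-1)$, which gives
$$u=r\coth r-1+\log\frac{\sinh r}{r}=\sum_{k\ge1}\left[\frac{2r^2}{r^2+k^2\pi^2}+\log\Big(1+\frac{r^2}{k^2\pi^2}\Big)\right].$$
Hence $u=U(r^2)$, where $U$ is increasing and concave, $U(0)=0$, and $U'(0)=1/2$. Concavity gives $r^2U'(r^2)\le u$ and $U'\le1/2$. Therefore $(du/dr)^2=4r^2U'(r^2)^2\le2u$, and the period is
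$$4\int_0^H\frac{(dr/du)\,du}{\sqrt{2(H-u)}}\ge2\int_0^H\frac{du}{\sqrt{u(H-u)}}=2\pi.\qquad∎$$

**Lemma 8.** *For all $K,\epsilon>0$ there is $\delta>0$, depending only on $K$, $\epsilon$, and the data that determine $C$, with the following property. If $J$ has length at most $K/\sqrt\kappa$ and $\mu(J)\le\delta$, then $J$ contains at most $4+\frac{\sqrt\kappa}{2\pi}\int_J\sqrt{a_+}\,dt$ disjoint regular waves.*

*Proof.* Suppose otherwise. Then there is a sequence of values of $\kappa$, trajectories, and intervals $J_j$ with $\mu(J_j)\to0$, each containing a number $N_j\ge5$ of disjoint regular waves that exceeds the bound.

By (7), every regular wave contains a zero of $\sigma$. Shrink $J_j$ to the interval between a zero in the first wave and a zero in the last. It still contains $N_j-2$ of the waves.

Use the time variable $\tau=\sqrt\kappa\,(t-\min J_j)\in[0,\ell_j]$, where $\ell_j\le K$, and put $z_j=\sqrt\kappa\,\sigma$. Proposition 1 gives, uniformly in $\tau$,
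$$z_j'=a_j-Y_j,\qquad a_j(\tau)=a_j(0)+o(1),\qquad Y_j(\tau)=Y_j(0)\exp\Big(\int_0^\tau z_j+o(1)\Big).$$

Since $z_j'\le C$ and $z_j$ vanishes at both endpoints, $|z_j|\le CK$. By (7), $(N_j-2)\epsilon\le\int|z_j|\le CK^2$, so $N_j$ is bounded. The oscillation of $\log Y_j$ is also bounded, and $\int Y_j=\int a_j\le C\ell_j$. Hence the $Y_j$ are uniformly bounded, and the $z_j$ are uniformly Lipschitz.

Extend $z_j$ by zero to $[0,K]$. Pass to a subsequence along which $N_j=N$, $\ell_j\to\ell$, $a_j(0)\to a_0$, $Y_j(0)\to Y_0\ge0$, the rescaled wave triples converge, and $z_j\to z$ uniformly. On $[0,\ell]$ the limit satisfies
$$z'=a_0-Y,\qquad Y(\tau)=Y_0\exp\Big(\int_0^\tau z\Big).$$

The inequalities (7) pass to the limit. Thus $z$ changes sign from positive to negative at least $N-2\ge3$ times. In particular, $z$ is not monotone, which forces $a_0>0$ and $Y_0>0$.

Now $\eta=\log(Y/a_0)$ satisfies $\eta'=z$ and $\eta''=a_0(1-e^\eta)$. Lemma 7 gives $N-3\le\ell\sqrt{a_0}/2\pi$. The assumed violation of the bound gives $N\ge4+\ell\sqrt{a_0}/2\pi$ in the limit, a contradiction. ∎

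*Proof of Theorem 4.* Since $\sigma$ has finitely many zeros, (7) shows that every regular wave contains a downward crossing. This proves statement 1. Lemma 6 then gives statement 2.

For statement 3, fix $T,K>0$ and take $\delta$ from Lemma 8. Divide $J\cap[0,T]$ into at most $T\sqrt\kappa/K+1$ pieces of length at most $K/\sqrt\kappa$. We count the waves of a disjoint family as follows, using $\nu\le C$.

- At most $C/\epsilon$ waves are irregular.
- The right endpoint of each piece is interior to at most one wave.
- Lemma 8 applies to every piece with $\mu\le\delta$.
- At most $C/\delta$ pieces have $\mu>\delta$. By Lemma 6, each contains at most $1+CK/\sqrt\epsilon$ regular waves.
- By Lemma 6, $[T,\infty)$ contains at most $1+Ce^{-T/2}\sqrt{\kappa/\epsilon}$ regular waves.

Adding these contributions gives
$$W_\epsilon(J)\le\sqrt\kappa\left(\frac1{2\pi}\int_J\sqrt{a_+}\,dt+\frac{5T}K+\frac{Ce^{-T/2}}{\sqrt\epsilon}\right)+C_{K,\epsilon}.$$
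Choosing first $T$ and then $K$ large proves (6). ∎

We next show that (6) is sharp, and count the peak infection times of Definition 2 themselves. Consider the reduced system
$$\dot s=-\frac ab\,\tilde SB(o)q,\qquad\dot o=v, \tag{8}$$
obtained by substituting $x=x^*$ in the first equation of (1). It does not involve $\kappa$.

**Theorem 5.** *Let $(\bar s,\bar o)$ solve (8) from a rebound state $(s_0,o_0)$, and put $\bar a=a(\bar s,\bar o)$. Let $T>0$ be such that this solution exists with $\bar s\gg0$ and $\bar a>0$ on $[0,T]$, as holds for all small $T$. Define*
$$N_\kappa=\frac{\sqrt\kappa}{2\pi}\int_0^T\sqrt{\bar a(t)}\,dt.$$
*For every $\theta\in(0,1)$ there are $h,\epsilon>0$ such that, for all sufficiently large $\kappa$, the initial state $(s_0,e^hx^*,o_0)$ is admissible and each of the following lies between $(1-\theta)N_\kappa$ and $(1+\theta)N_\kappa$:*

1. *the number of peak infection times in $(0,T]$;*
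2. *the number $W_\epsilon([0,T])$;*
3. *the quantity $\frac{\sqrt\kappa}{2\pi}\int_0^T\sqrt{a_+(t)}\,dt$.*

*Proof.* In this proof, constants may also depend on $(s_0,o_0)$ and $T$, but not on $h$ or $\kappa$. Take $h$ small and $\kappa\ge h^{-4}$. The initial state is admissible because $x^*=O(1/\kappa)$.

*Step 1: reduction to two variables.* Put
$$\chi=\frac{b}{a\,p^\top q},\qquad\eta=\log(\kappa\chi\,p^\top x),$$
so that $\eta(0)=h$. Let $t_1\le T$ be maximal such that $|\eta|\le1$ and $a\ge\frac12\min_{[0,T]}\bar a$ on $[0,t_1]$.

On this interval $\kappa\|x\|\le C$, so $\|\dot s\|+\|\dot o\|\le C$. Since $\xi(0)=q(0)$, inequality (3) gives $\xi=q+O(1/\kappa)$. Therefore
$$\kappa x=e^\eta\frac ab\,q+O(1/\kappa), \tag{9}$$
and consequently
$$\dot\sigma=a(1-e^\eta)+O(1/\kappa),\qquad\kappa F=\frac{a^2}b\,e^\eta(1-e^\eta)+O(1/\kappa). \tag{10}$$
Let $f$ denote the vector field of (8). Equation (9) also gives
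$$(\dot s,\dot o)=f(s,o)+O(|\eta|+1/\kappa). \tag{11}$$

Since $p^\top M=\sigma p^\top$, we obtain
$$\dot\eta=\kappa\sigma+\frac{\dot\chi}\chi+\frac{\dot p^\top\xi}{p^\top\xi}=\kappa\sigma+g(s,o)+O(|\eta|+1/\kappa),$$
where $g=(D\chi\,f)/\chi+(Dp\,f)^\top q/p^\top q$. The function $g$ is smooth wherever $a>0$, so $g$ and $\dot g$ are bounded on $[0,t_1]$.

Set $\Omega=\sqrt{\kappa a}$ and $\zeta=(\kappa\sigma+g)/\Omega$. Using (10), we get
$$\dot\eta=\Omega\zeta+O(|\eta|+1/\kappa),\qquad\dot\zeta=\Omega(1-e^\eta)+O(|\zeta|+\kappa^{-1/2}). \tag{12}$$

*Step 2: the amplitude stays of order $h$.* For $|\eta|\le1$, the energy $H=\zeta^2/2+e^\eta-1-\eta$ is comparable to $\varrho^2:=\eta^2+\zeta^2$. The terms containing $\Omega$ cancel in $\dot H$, so $|\dot H|\le C(H+1/\kappa)$. Thus $H+1/\kappa$ changes by at most a constant factor on $[0,t_1]$.

Since $\eta(0)=h$, $\zeta(0)=O(\kappa^{-1/2})$, and $1/\kappa\le h^4$, it follows that
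$$h/C\le\varrho\le Ch\quad\text{on }[0,t_1].$$
Grönwall's inequality applied to (11) now gives $(s,o)=(\bar s,\bar o)+O(h)$. For small $h$, both conditions defining $t_1$ therefore hold strictly, so $t_1=T$. Moreover, $a=\bar a+O(h)$, which proves the claim for quantity 3.

*Step 3: counting the peaks.* Write $\eta=\varrho\cos\phi$ and $\zeta=-\varrho\sin\phi$, with $\phi$ continuous. By (12),
$$\dot\phi=\frac{\zeta\dot\eta-\eta\dot\zeta}{\varrho^2}=\Omega\,\frac{\zeta^2+\eta(e^\eta-1)}{\varrho^2}+O(1)=\sqrt{\kappa\bar a}\,(1+O(h)).$$
Hence $\phi$ is increasing and makes $(1+O(h))N_\kappa$ turns on $[0,T]$. We also have $\kappa\sigma/\Omega=\zeta+O(h^2)$. There are three kinds of arcs, indexed by integers $k$.

- Where $|\sin\phi|\ge1/\sqrt2$, $\sigma$ is nonzero and has the sign of $\zeta$. There is no peak.
- Where $|\phi-2k\pi|\le\pi/4$, we have $\eta\ge h/C$, so (10) gives $\dot\sigma<0$ and $F<0$. Each complete arc of this kind contains exactly one threshold time, and it is a peak by Lemma 4.
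- Where $|\phi-(2k+1)\pi|\le\pi/4$, we have $\eta\le-h/C$, so $F>0$. There is no peak.

The number of peak infection times is therefore $(1+O(h))N_\kappa+O(1)$.

*Step 4: counting the waves.* By (9),
$$\log y=\eta+\log(a\,m^\top q/b)-\log\kappa+O(1/\kappa).$$
One turn lasts $O(\kappa^{-1/2})=O(h^2)$, so the second term changes by $O(h^2)$ during a turn. The times at which $\phi$ equals $(2k-1)\pi$, $2k\pi$, and $(2k+1)\pi$ thus form disjoint $\epsilon$-waves with $\epsilon=h/C$. This gives the lower bound on $W_\epsilon([0,T])$. The upper bound follows from (6) and the estimate for quantity 3.

Choosing $h$ small and then $\kappa$ large completes the proof. ∎

**Corollary 1.** *Fix an active model and the weights $m$. For all sufficiently small $\epsilon,\underline s>0$, the maximum of $W_\epsilon([0,\infty))$ over admissible initial states with $s(0)\ge\underline s\mathbf 1$ is $\Theta(\sqrt\kappa)$ as $\kappa\to\infty$. Statement 3 of Theorem 4 becomes false for this model if $1/2\pi$ is replaced by any smaller constant.*

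*Proof.* Lemma 5 provides a rebound state. Apply Theorems 4 and 5, noting that $W_\epsilon$ is nonincreasing in $\epsilon$. ∎

The condition on the initial opinions in Theorem 2 is also sharp.

**Corollary 2.** *Fix the graphs, $s(0)\in(0,1)^n$, and $o(0)\in[0,1]^n$. Let the rates and $x(0)$ range over all values allowed by Assumption 1. The following are equivalent:*

1. *$\dot o(0)\ge0$;*
2. *every peak infection time is a downward crossing;*
3. *there is never more than one peak infection time;*
4. *the number of peak infection times is bounded.*

*Proof.* By Theorem 2, statement 1 implies the others.

Suppose that $v_i(0)<0$ for some $i$. Take $\gamma_i=2$, $\gamma_j=\gamma_{\min}=1$ for $j\ne i$, and a common transmission rate $\beta_{\min}$ chosen so that $R_o(0)=1$. Then $a=-p_iq_iv_i/p^\top q>0$, so $(s(0),o(0))$ is a rebound state. Since $\kappa$ can be absorbed into the rates, Theorem 5 rules out statements 3 and 4.

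For large $\kappa$ we also have $x^*\ll\mathbf 1-s(0)$. Lowering the common transmission rate slightly and applying statement 2 of Lemma 5 rules out statement 2. ∎

## IV. Examples

This section illustrates the results with exact computations. All opinion edges have unit weight.

**A peak at an upward crossing.** Take two mutually connected communities with $\beta_{12}=\beta_{21}=\beta_{\min}=2$, $\gamma_{\min}=1/4$, $\gamma_1=\gamma_2=5/4$, and $\kappa=1$. At $s=\frac12\mathbf 1$ and $o=\frac34\mathbf 1$, we have $R_o=1$, $p=q=\frac12\mathbf 1$, $w=\frac14\mathbf 1$, and $Q=2I$. For $x=(0.2,0.02)^\top$,
$$\dot\sigma=\tfrac14-x_1-x_2=0.03,\qquad F=\tfrac14(x_1+x_2)-2(x_1^2+x_2^2)=-0.0258.$$
A trajectory started slightly before this interior state has a peak infection time at which $R_o$ rises through one.

**An explicit count.** For the same rates and rebound state, (8) keeps the two communities equal, with $\dot s_i=-a/2$, $\dot o_i=-a$, and $a=s_i+o_i-1$. Hence $\bar a(t)=\frac14e^{-3t/2}$ and $\bar s_i\ge5/12$. Theorem 5 applies for every $T$, with
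$$N_\kappa=\frac{\sqrt\kappa}{3\pi}\big(1-e^{-3T/4}\big).$$

**Why a height threshold is needed.** Let both graphs be the directed three-cycle in which community $j+1$ influences community $j$, with indices modulo 3. Take $\gamma_1>\gamma_2=\gamma_3=\gamma_{\min}$, and a common transmission rate $\beta_{\min}$ such that $R_o=1$ at $s=o=\frac12\mathbf 1$. System (1) has the infection-free solution
$$s=\tfrac12\mathbf 1,\qquad x=0,\qquad o_j(t)=\tfrac12+\tfrac14e^{-5t/2}\cos\Big(\tfrac{\sqrt3}2t+\tfrac{2\pi j}3\Big).$$
Along it, $\sigma$ has the sign of $\frac12-o_1$, and has infinitely many simple zeros at which $v_1>0$.

Any finite number of these zeros persist for small $x(0)\ne0$. At each of them $w_1<0=w_2=w_3$, so $F<0$ and the zero is a peak infection time. The number of peak infection times is therefore unbounded even with the rates, $\kappa$, $s(0)$, and $o(0)$ fixed. A general bound such as Theorem 4 must disregard arbitrarily small peaks.

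## V. Conclusion

We determined when peak infection times in the networked SIR model with opinion dynamics must be downward crossings of the effective reproduction number. Initially nondecreasing opinions give at most one peak, whereas every active model has trajectories that peak at an upward crossing. For a fixed network and initial susceptible proportions bounded away from zero, all but boundedly many waves of a given relative height contain a downward crossing. The number of these waves obeys a square-root bound in the speed of the epidemic, which is sharp for every active model. It remains to determine how the constants depend on the size and structure of the network, and to extend the analysis to antagonistic opinions.
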